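\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\diag}{\operatorname{diag}}

\title{Which Orthogonal Impulse Responses\\ Can Be Averaged?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the error covariance of a vector autoregression changes over time, Patilea and Ra\"{\i}ssi (2020) summarize the orthogonal impulse response functions (OIRF) by averaging Cholesky factors. We ask for which other identification schemes such an average is sure to keep full rank. No continuity, linearity or convexity is assumed. Up to fixed changes of coordinates, the scheme must be block recursive, and its diagonal blocks must have a positive semi-definite symmetric part. The only exception concerns blocks of size two, where a further family indexed by monotone functions appears. With strict inequalities, these conditions are also sufficient. It follows that, with three or more variables, no scheme invariant to both units and ordering can be averaged. For exactly identifying linear restrictions we obtain a dichotomy. Either they define a block Cholesky factor with symmetric diagonal blocks, or, under every normalization, the variance variability index is unbounded under arbitrarily weak heteroscedasticity.
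\end{abstract}

\section{Introduction}

Impulse responses are routinely summarized across dates, countries or posterior draws. For a vector autoregressive (VAR) model with time-varying covariance, Patilea and Ra\"{\i}ssi (2020) recommend computing the responses date by date and then averaging them. They also measure heteroscedasticity by an index built from the inverse of the averaged impact matrix. Their impact matrices are Cholesky factors, whose averages are always invertible. Applied work uses many other square roots of the covariance. Blanchard and Quah (1989) impose long-run restrictions, and Rubio-Ram\'{\i}rez, Waggoner and Zha (2010) treat general zero restrictions. Francis, Hansen and Tong (2026) propose a scheme that depends neither on the ordering nor on the units of the variables. It corresponds to the ZCA-cor whitening of Kessy, Lewin and Strimmer (2018).

We ask which of these schemes can replace the Cholesky decomposition in the averaged OIRF. Our requirement is minimal: the averaged impact matrix should be nonsingular, whatever the covariance path. It need not satisfy the identifying restrictions. If it is singular, some combination of the shocks is reported to have no effect on any variable at any horizon, although it moves the system at every date.

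The main finding is that this requirement forces a block recursive structure, which we describe explicitly (Proposition \ref{main}). If the scheme does not depend on the units of measurement, the blocks contain at most two variables (Proposition \ref{invar}). The dependence of the averaged OIRF on the ordering is therefore the price of its independence from units. For linear restrictions, we show that the difficulty arises even when the covariance is almost constant (Proposition \ref{linear}).

Fry and Pagan (2011) point out that pointwise summaries of responses need not come from a single structural model. Waggoner and Zha (2003) and Hamilton, Waggoner and Zha (2007) show how a poor normalization distorts inference. Rubio-Ram\'{\i}rez, Waggoner and Zha (2010), amended by Bacchiocchi and Kitagawa (2021), characterize the restrictions on individual shocks that give a unique impact matrix for almost every reduced form. Propositions \ref{linear} and \ref{nested} decide when linear restrictions admit a continuous or stable normalization at all, and the former allows restrictions across shocks. The matrix spaces in that answer also occur in de Seguins Pazzis (2024), as the largest spaces of real matrices with only real eigenvalues. We make no assumption on eigenvalues and do not use his theorem. To our knowledge, the results of Section \ref{results} are new.

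\subsection{A trivariate example}\label{example}

Write a covariance matrix as $\Lambda R\Lambda$, where $\Lambda$ is the diagonal matrix of standard deviations and $R$ is the correlation matrix. The equally weighted scheme of Francis, Hansen and Tong (2026) has impact matrix $\Lambda R^{1/2}$, which we call the \emph{correlation root}. Its values are the products of a positive diagonal matrix and a symmetric positive definite matrix whose rows have equal length.

Consider three regimes of equal duration. Let $s_k\in\R^3$ have $1$ in position $k$ and $-1$ elsewhere. Let $\Lambda_k$ be diagonal, with $6$ in position $k$ and $1$ elsewhere. Then $B_k=\Lambda_k(I_3+2s_ks_k')$ is the correlation root of $B_kB_k'$, and
$$
B_1=\begin{pmatrix}18&-12&-12\\-2&3&2\\-2&2&3\end{pmatrix},\qquad
\frac{B_1+B_2+B_3}{3}=\begin{pmatrix}8&-4&-4\\-4&8&-4\\-4&-4&8\end{pmatrix}.
$$
The average is singular. An equal impulse to the three shocks has zero averaged response at all horizons. Yet the scheme is smooth, and each shock raises its own variable in every regime.

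The paper is organized as follows. Section \ref{setting} defines the averaged OIRF for a general scheme and introduces the cones used in the classification. Section \ref{results} states the results, and Section \ref{numerical} gives further examples. The assumptions and proofs are collected in the Appendix.

\section{Time-varying responses under a general scheme}\label{setting}

Let $X_t\in\R^d$ follow the model
$$
X_t=A_{01}X_{t-1}+\dots+A_{0p}X_{t-p}+u_t,\qquad \operatorname{Var}(u_t)=\Sigma(t/T),
$$
with moving average coefficients $\Phi_0=I_d,\Phi_1,\dots$ We write $\mathcal S_d$ for the symmetric positive definite matrices and $\preceq$ for the positive semi-definite order.

A \emph{scheme} is a map $B$ from a dense set $\mathcal D\subset\mathcal S_d$ to the $d\times d$ matrices such that $B(\Sigma)B(\Sigma)'=\Sigma$. It includes the sign normalization. It may depend on the constant autoregressive parameters, so long-run restrictions are covered. The set $\mathcal D$ accommodates restrictions that identify the shocks only for almost every $\Sigma$.

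\subsection{Averaged OIRF and variance variability index}

Fix a window with center $r$ and length $q$, and let
$$
\bar B=\frac1q\int_{r-q/2}^{r+q/2}B(\Sigma(v))\,dv,\qquad
\bar\Sigma=\frac1q\int_{r-q/2}^{r+q/2}\Sigma(v)\,dv .
$$
The averaged OIRF and the variance variability index are
$$
\bar\theta^q_r(i)=\Phi_i\bar B,\qquad
i_{r,q}=\inf\{C>0:\ \bar\Sigma\preceq C\,\bar B\bar B'\}.
$$
If $\bar B$ is invertible, then $i_{r,q}=\|\bar B^{-1}\bar\Sigma^{1/2}\|_2^2$. Otherwise $i_{r,q}=\infty$. For the Cholesky scheme these are the definitions of Patilea and Ra\"{\i}ssi (2020). As in their paper, Jensen's inequality gives $\bar B\bar B'\preceq\bar\Sigma$, so $i_{r,q}\ge1$.

We call $B$ \emph{averageable} if $\bar B$ is invertible for every covariance path. As the path varies, $\bar B$ ranges over the convex hull of $B(\mathcal D)$, denoted by $\mathcal A(B)$.

If $P$ is invertible and $Q$ is orthogonal, then
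\begin{equation}\label{equiv}
\Sigma\mapsto P\,B(P^{-1}\Sigma P^{-1\prime})\,Q
\end{equation}
is again a scheme. It amounts to a fixed change of variables and a fixed rotation of the shocks. It preserves averageability, and it preserves the index of corresponding paths.

\subsection{Recursive cones}

For $m\ge1$, let
$$
\mathcal P_m=\{M\in\R^{m\times m}:\ y'My>0\text{ for all }y\ne0\}.
$$
Symmetry is not required. For a nondecreasing function $h:\R\to\R$ that is not affine, let
$$
\mathcal E_h=\Big\{M\in\R^{2\times2}:\ M_{11}>0,\ \ (-s,\,1)\,M\binom{-h(s)}{1}>0\text{ for all }s\in\R\Big\}.
$$
We call these sets \emph{block cones}. The choice $h(s)=s$ would give back $\mathcal P_2$. The cones $\mathcal E_h$ are familiar in another language. They are essentially the convex domains that Mess (2007) attaches to monotone circle maps in anti-de Sitter space, and their defining inequalities are those of the function of Fitzpatrick (1988).

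Given $d=m_1+\dots+m_k$, a \emph{recursive cone} $\mathcal M$ is the set of block lower triangular matrices whose $j$th diagonal block lies in a prescribed block cone of size $m_j$. The blocks below the diagonal are free. An overline, as in $\overline{\mathcal M}$, means that all strict inequalities are replaced by weak ones.

\begin{lemma}\label{cones}
\begin{enumerate}
\item Every recursive cone is convex, consists of matrices with positive determinant, and contains the range of a continuous scheme defined on all of $\mathcal S_d$.
\item If a bivariate scheme $B$ takes its values in $\overline{\mathcal E}_h$, there is no matrix $A\neq0$ with $AB(\mathcal D)\subset\overline{\mathcal P}_2$.
\end{enumerate}
\end{lemma}

Thus every recursive cone carries an averageable scheme. By the second statement, no transformation \eqref{equiv} reduces a scheme in $\mathcal E_h$ to one in $\overline{\mathcal P}_2$ or to the Cholesky scheme.

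\section{Schemes that can be averaged}\label{results}

The assumptions are listed in Section \ref{assump}. Assumptions {\bf A0} and {\bf A1} only record the setting above.

\subsection{The general classification}

\begin{proposition}\label{main}
Under {\bf A0}--{\bf A1}, the following statements are equivalent.
\begin{enumerate}
\item[(i)] The relative interior of $\mathcal A(B)$ contains no singular matrix.
\item[(ii)] There are an invertible $P$, an orthogonal $Q$ and a recursive cone $\mathcal M$ such that $B(\mathcal D)\subset P\,\overline{\mathcal M}\,Q$.
\end{enumerate}
If (ii) fails, then $\bar B$ is singular for some path with at most $d+1$ regimes. If moreover $B$ is defined and continuous on $\mathcal S_d$, two regimes suffice.
\end{proposition}

Together with Lemma \ref{cones}, this gives
$$
B(\mathcal D)\subset P\mathcal MQ\ \Longrightarrow\ B\text{ is averageable}\ \Longrightarrow\ B(\mathcal D)\subset P\overline{\mathcal M}Q,
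$$
each inclusion being understood for some $P$, $\mathcal M$ and $Q$. The two conditions differ only on the boundary of the cone, where singular averages can occur. For instance, $\overline{\mathcal P}_2$ contains opposite invertible skew-symmetric matrices.

The Cholesky scheme has $d$ blocks of size one, and the symmetric square root has a single block. For $d\ge3$, an averageable scheme with no block recursive structure must therefore obey one fixed system of sign restrictions: there is an invertible $A$ with $y'AB(\Sigma)y\ge0$ for all $y$ and all $\Sigma\in\mathcal D$.

\subsection{Units and ordering}

A scheme is \emph{scale invariant} if $B(\Lambda\Sigma\Lambda)=\Lambda B(\Sigma)$ for all positive diagonal $\Lambda$ (Assumption {\bf A2}). It is \emph{order invariant} if $B(\Pi\Sigma\Pi')=\Pi B(\Sigma)\Pi'$ for all permutation matrices $\Pi$ (Assumption {\bf A3}).

\begin{proposition}\label{invar}
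Let {\bf A0}--{\bf A1} hold.
\begin{enumerate}
\item If $B$ is averageable and scale invariant, there are a permutation matrix $\Pi$ and an orthogonal $Q$ such that all the matrices $\Pi B(\Sigma)Q$ are block lower triangular for one partition into blocks of size at most two. Conversely, each such partition carries an averageable, scale invariant scheme whose diagonal blocks are correlation roots.
\item An averageable, scale invariant and order invariant scheme exists if and only if $d\le2$.
\end{enumerate}
\end{proposition}

The failure in Section \ref{example} cannot be repaired by choosing another invariant scheme, even a discontinuous one.

\subsection{Linear restrictions}

The regimes in Proposition \ref{main} may be far apart. For linear restrictions we can say more. Consider at least $d(d-1)/2$ independent homogeneous linear restrictions on the impact matrix, and let $V$ be their solution space. They may involve any horizons, including the long run, and may link different shocks.

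For $\mathbf m=(m_1,\dots,m_k)$ with sum $d$, let $\mathcal T_{\mathbf m}$ be the space of block lower triangular matrices with symmetric diagonal blocks. Its dimension is $d(d+1)/2$. Every $\Sigma\in\mathcal S_d$ has a unique factorization
\begin{equation}\label{ldl}
\Sigma=L\diag(\Sigma^{(1)},\dots,\Sigma^{(k)})L',
\end{equation}
where $L$ is block lower triangular with identity diagonal blocks. The factors are smooth in $\Sigma$. Using symmetric square roots, put
$$
C_{\mathbf m}(\Sigma)=L\diag\big((\Sigma^{(1)})^{1/2},\dots,(\Sigma^{(k)})^{1/2}\big)\in\mathcal T_{\mathbf m}.
$$
Finally, call a path a \emph{$\delta$-path} if $\Sigma(v)\preceq(1+\delta)\Sigma(w)$ for all $v,w$ in the window.

\begin{proposition}\label{linear}
Let {\bf A0}--{\bf A1} hold, and let $V$ be a linear space of $d\times d$ matrices with $\dim V\le d(d+1)/2$. The following statements are equivalent.
\begin{enumerate}
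\item[(a)] Some scheme with values in $V$ is averageable.
\item[(b)] For some scheme with values in $V$ and some $\delta>0$, the index $i_{r,q}$ is bounded over all $\delta$-paths.
\item[(c)] Some scheme with values in $V$ is defined and continuous on $\mathcal S_d$.
\item[(d)] $V=P\,\mathcal T_{\mathbf m}Q$ for some $\mathbf m$, invertible $P$ and orthogonal $Q$.
\end{enumerate}
Under (d), the transform \eqref{equiv} of $C_{\mathbf m}$ has all three properties. If $\delta\sqrt d<\log2$, it satisfies on every $\delta$-path
\begin{equation}\label{bound}
i_{r,q}\le\big\{1-(e^{\delta\sqrt d}-1)^2\big\}^{-1}.
\end{equation}
\end{proposition}

So there is no intermediate behavior. Either a suitable normalization gives $i_{r,q}=1+O(\delta^2)$ uniformly over $\delta$-paths, or the supremum of the index is infinite for every normalization and every $\delta>0$. The criterion is simple when each restriction concerns a single shock.

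\begin{proposition}\label{nested}
In Proposition \ref{linear}, suppose that $V$ consists of the matrices whose $j$th column lies in a given subspace $V_j$, for $1\le j\le d$. Then (a)--(d) hold if and only if, after relabeling the shocks,
$$
V_1\supset V_2\supset\dots\supset V_d\quad\text{and}\quad\dim V_j=d+1-j .
$$
\end{proposition}

The dimensions are those in the counting rule of Rubio-Ram\'{\i}rez, Waggoner and Zha (2010). The additional requirement is that the restrictions be nested. The Cholesky and Blanchard--Quah schemes meet it, but many exactly identifying patterns do not.

\section{Numerical illustrations}\label{numerical}

Our results concern population quantities, so better estimation cannot remove the degeneracies. The computations below are exact.

\subsection{The correlation root}

By Proposition \ref{main}, a single break must suffice in Section \ref{example}. Indeed, the correlation roots
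$$
\diag(19,1,1)\begin{pmatrix}4&3&3\\3&4&3\\3&3&4\end{pmatrix}
\quad\text{and}\quad
\diag(2,14,14)\begin{pmatrix}7&3&3\\3&7&-3\\3&-3&7\end{pmatrix}
$$
send $(7,-5,-5)'$ to $-(38,14,14)'$ and $(38,14,14)'$ respectively.

These trivariate examples involve strong correlations, but large systems do not need them. Replace each variable of Section \ref{example} by a group of $n$ variables, repeat the entries of $s_k$ and $\Lambda_k$ accordingly, and set $B_k=\Lambda_k(I_{3n}+2n^{-1}s_ks_k')$. All correlations now equal $\pm16/(n+16)$, and each standard deviation changes by a factor of six. With $\mathbf 1$ the vector of ones, $s_k'\mathbf 1=-n$, and so
$$
\sum_kB_k\mathbf 1=\sum_k\Lambda_k\mathbf 1-2\sum_k\Lambda_ks_k=8\cdot\mathbf 1-2\cdot4\cdot\mathbf 1=0 .
$$

\subsection{Zero restrictions that are not nested}

Let $d=3$ and impose $B_{13}=B_{23}=B_{32}=0$. This determines the columns up to sign whenever $(\Sigma_{13},\Sigma_{23})\ne0$. For a unit vector $w\in\R^2$ and a small $\varepsilon>0$, take
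$$
\Sigma_w=\begin{pmatrix}I_2&\varepsilon w\\ \varepsilon w'&1\end{pmatrix}.
$$
All these matrices are within $\varepsilon$ of $I_3$. The second column of $B(\Sigma_w)$ is $\sigma(w)(-w_2,w_1,0)'$, where the normalization chooses $\sigma(w)=\pm1$. If $\sigma$ is constant, this column averages to zero over two equally long regimes $w$ and $-w$. Otherwise there are arbitrarily close points of the circle with opposite signs, and the averaged column can be made arbitrarily small. In both cases the index is unbounded.

\section{Appendix}

\subsection{Spaces of monotone ridge functions}

The following lemma explains why blocks of size two are exceptional. Functions equal almost everywhere (a.e.) are identified. A \emph{monotone ridge function} on $\R^n$, $n\ge1$, has the form $z\mapsto h(\ell'z)$, with $\ell\ne0$ and $h:\R\to\R$ nondecreasing. The proof combines two classical arguments, on functions whose level sets are half-spaces and on Pexider's equation (see Acz\'el (1966) for the latter).

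\begin{lemma}\label{ridge}
Let $\mathcal F$ be a linear space of measurable real functions on $\R^n$ containing the constants. Suppose that, whenever $\phi\in\mathcal F$ vanishes only on a null set, $\{\phi>0\}$ is a.e.\ equal to a half-space, to $\emptyset$ or to $\R^n$. Then every $\phi\in\mathcal F$ is a monotone ridge function. Moreover, either all of them are affine, or $\dim\mathcal F=2$.
\end{lemma}

\begin{proof}
Fix $\phi\in\mathcal F$ and a countable dense set of levels $\tau$ for which $\{\phi=\tau\}$ is null. Nested half-spaces have the same inner normal. Hence $\{\phi>\tau\}=\{\ell'z>c_\tau\}$ a.e., for a single $\ell\ne0$ and some $c_\tau\in[-\infty,\infty]$. Then $\phi(z)=h(\ell'z)$ a.e., with $h(s)=\sup\{\tau:c_\tau<s\}$. This function is nondecreasing and finite a.e., hence finite everywhere.

Suppose that two nonconstant members $h_1(\ell_1'z)$ and $h_2(\ell_2'z)$ have linearly independent directions. Their sum is some $h_3(\ell_3'z)$. Choose $w\ne0$ in the span of $\ell_1,\ell_2$ with $\ell_3'w=0$. Differentiating along $w$ in the sense of distributions gives
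$$
(\ell_1'w)\,\dot h_1(\ell_1'z)+(\ell_2'w)\,\dot h_2(\ell_2'z)=0 .
$$
The two coefficients are not both zero. Since $\dot h_1$ and $\dot h_2$ are nonzero, neither coefficient is zero. Differentiating along a vector orthogonal to $\ell_2$ but not to $\ell_1$ gives $\ddot h_1=0$, and likewise $\ddot h_2=0$. The direction of any other nonconstant member is independent of $\ell_1$ or of $\ell_2$. So all members are affine.

Otherwise all members are monotone functions of the same $\ell'z$, and their derivatives are measures of constant sign. Take two members $h_1,h_2$ with $h_1$ nonconstant, and a bounded interval to which $\dot h_1$ gives nonzero mass. For some $\gamma$, the measure $\dot h_2-\gamma\dot h_1$ gives this interval mass zero, and so vanishes on it. Enlarging the interval cannot change $\gamma$. Hence $h_2-\gamma h_1$ is constant, and $\dim\mathcal F\le2$.
\end{proof}

\subsection{Assumptions}\label{assump}

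\noindent\textbf{Assumption A0:} The autoregressive parameters are constant and the VAR is stable. On the window, $\Sigma(\cdot)$ is a step function with finitely many steps, called regimes, and with values in $\mathcal D$.

\medskip
\noindent\textbf{Assumption A1:} The set $\mathcal D$ is dense in $\mathcal S_d$, and $B(\Sigma)B(\Sigma)'=\Sigma$ on $\mathcal D$.

\medskip
Step functions are allowed by Patilea and Ra\"{\i}ssi (2020). Nothing changes if we admit all bounded paths for which $B(\Sigma(\cdot))$ is measurable, because $(\bar B,\bar\Sigma)$ then lies in the convex hull of the pairs $(B(\Sigma(v)),\Sigma(v))$.

\medskip
\noindent\textbf{Assumption A2:} For $\Sigma\in\mathcal D$ and positive diagonal $\Lambda$, we have $\Lambda\Sigma\Lambda\in\mathcal D$ and $B(\Lambda\Sigma\Lambda)=\Lambda B(\Sigma)$.

\medskip
\noindent\textbf{Assumption A3:} For $\Sigma\in\mathcal D$ and every permutation matrix $\Pi$, we have $\Pi\Sigma\Pi'\in\mathcal D$ and $B(\Pi\Sigma\Pi')=\Pi B(\Sigma)\Pi'$.

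\subsection{Proofs}

We use three facts from Rockafellar (1970, Sections 6, 11 and 17). Linear maps commute with taking relative interiors of convex sets. A convex set whose relative interior avoids $0$ lies in a half-space $\{w:x'w\ge0\}$ with $x\ne0$. A point in the convex hull of a subset of $\R^d$ is a convex combination of at most $d+1$ of its points. We also use the Borsuk--Ulam theorem: a continuous odd map from the unit sphere of $\R^n$ to a space of dimension less than $n$ has a zero (Matou\v{s}ek (2003), Theorem 2.1.1).

Write $\nu(n)=n(n+1)/2$. Call a set $\K$ of invertible $d\times d$ matrices \emph{full} if $\{MM':M\in\K\}$ is dense in $\mathcal S_d$. The range of a scheme is full. We record three elementary facts.

\begin{enumerate}
\item[(F1)] If $\K$ is full, its closure contains a solution of $MM'=\Sigma$ for every positive semi-definite $\Sigma$. This follows by compactness, as $\|M\|_F^2=\operatorname{tr}MM'$. In particular, the closure contains $0$ and, for each $a\ne0$, a matrix $ab'$ with $\|b\|=1$. The affine hull of $\K$ is thus a linear space. Its dimension is at least $\nu(d)$, since its image under $M\mapsto MM'$ contains $\mathcal S_d$.
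\item[(F2)] If $\K$ is full, so is $R\K O$ for invertible $R$ and orthogonal $O$. If $\K$ is full and block lower triangular, its $j$th diagonal blocks $M^{(j)}$ form a full set. Indeed, $M^{(j)}M^{(j)\prime}$ is the factor $\Sigma^{(j)}$ of $\Sigma=MM'$ in \eqref{ldl}.
\item[(F3)] If $0\ne ab'\in\overline{\mathcal P}_m$, then $(a'y)(b'y)\ge0$ for all $y$, so $b$ is a positive multiple of $a$. If $0\ne ab'\in\overline{\mathcal E}_h$, with $a=(1,z)'$ and $h$ continuous at $z$, then $b$ is a positive multiple of $(1,h(z))'$. Indeed, $b_1\ge0$ and $(z-s)(b_2-h(s)b_1)\ge0$, and we may let $s$ tend to $z$ from either side.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{cones}]
Convexity is clear. The set $\mathcal P_m$ is convex, contains $I_m$ and contains no singular matrix, so the determinant is positive on it. For $M\in\mathcal E_h$, the defining inequality at $s=M_{21}/M_{11}$ reads $\det M/M_{11}>0$.

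Given continuous schemes $B_j$ in the block cones, the formula
\begin{equation}\label{glue}
B(\Sigma)=L\diag\big(B_1(\Sigma^{(1)}),\dots,B_k(\Sigma^{(k)})\big)
\end{equation}
gives one in the recursive cone. For $\mathcal P_m$, take the symmetric square root. For $\mathcal E_h$, let $H$ be the Cholesky factor of $\Sigma$, let $O_\theta$ be the rotation by $\theta$, and put
$$
\alpha(s)=\arctan\frac{sH_{11}-H_{21}}{H_{22}},\qquad\beta(s)=\arctan h(s).
$$
Then $HO_\theta\in\mathcal E_h$ if and only if $\cos\theta>0$ and $\cos(\theta-\alpha(s)+\beta(s))>0$ for all $s$.

Let $Z$ be the closure of the set formed by the points $(\alpha(s),\beta(s))$ and $(\pi/2,\pi/2)$. It is a compact subset of $[-\pi/2,\pi/2]^2$, totally ordered by the coordinatewise order. The values of $\alpha-\beta$ at two points of $Z$ therefore differ by at most $\pi$. Equality requires the points to be the ends of a horizontal or vertical segment of length $\pi$. By the total order, this would make $\beta(\cdot)$ or $\alpha(\cdot)$ constant, which is excluded. Hence the maximum and minimum of $\alpha-\beta$ on $Z$ differ by less than $\pi$, and their midpoint is a suitable $\theta$. It is continuous in $\Sigma$, because $\alpha(\cdot)$ depends continuously on $\Sigma$ in the uniform norm.

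For the second statement, suppose $AB(\mathcal D)\subset\overline{\mathcal P}_2$. By (F1) and (F3), $A(1,z)'$ is a nonnegative multiple of $(1,h(z))'$ at every continuity point $z$ of $h$. The first coordinate gives $A_{12}=0$. The second gives $A_{21}+A_{22}z=A_{11}h(z)$. A monotone function that is affine on a dense set is affine. So $A_{11}=0$, and then $A=0$.
\end{proof}

Say that $x$ \emph{supports} $y$ if $x'My\ge0$ for all $M\in\K$. The next lemma splits off the first block.

\begin{lemma}\label{split}
Let $\K$ be full, and suppose that every $y\ne0$ is supported by some $x\ne0$. Then there are an invertible $R$, an orthogonal $O$ and a block cone $\mathcal B$ of size $m\ge1$ such that, for all $M\in\K$,
$$
RMO=\begin{pmatrix}M^{(1)}&0\\ \ast&M^{(2)}\end{pmatrix},\qquad M^{(1)}\in\overline{\mathcal B}.
$$
\end{lemma}

\begin{proof}
The case $d=1$ is immediate, so let $d\ge2$. Let $\mathcal C$ be the closed convex cone generated by $\K$. There is a measurable map $f$ from $\R^d\setminus\{0\}$ to the unit sphere such that
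\begin{equation}\label{select}
af(a)'\in\mathcal C,\qquad f(ta)=\operatorname{sign}(t)f(a)\quad(t\ne0).
\end{equation}
For unit vectors $a$ whose first nonzero coordinate is positive, take the lexicographically smallest $b$ given by (F1), and extend by the second relation. The argument below applies to any measurable $f$ satisfying \eqref{select}.

Call $y$ \emph{regular} if $f(a)'y\ne0$ for almost every $a$. By Fubini's theorem, almost every $y$ is regular. If $x\ne0$ supports $y$, then $(x'a)(f(a)'y)\ge0$ for all $a\ne0$. So, for regular $y$,
\begin{equation}\label{signs}
\operatorname{sign}f(a)'y=\operatorname{sign}x'a\quad\text{a.e.}
\end{equation}
Conversely, \emph{any $x\ne0$ satisfying \eqref{signs} supports $y$}. Indeed, $y$ is then regular, it has a nonzero supporting vector by hypothesis, and two nonzero linear forms with the same sign a.e.\ are positive multiples of each other.

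Fix a regular $y_0$, supported by $x_0\ne0$. On the affine hyperplane $\mathcal H=\{a:x_0'a=1\}$, define
$$
\phi_y(a)=\frac{f(a)'y}{f(a)'y_0}.
$$
By \eqref{select}, relation \eqref{signs} holds a.e.\ on $\R^d$ if and only if it holds a.e.\ on $\mathcal H$. In particular, the denominator is positive a.e. The map $y\mapsto\phi_y$ is linear and $\phi_{y_0}=1$. By \eqref{signs}, its range $\mathcal F$ satisfies the hypothesis of Lemma \ref{ridge}. Let $N$ be its kernel, and let $m=\dim\mathcal F=d-\dim N$.

\emph{Case 1: every $\phi_y$ is affine.} Then $\phi_y(a)=a'Gy$ for a matrix $G$ with kernel $N$. By the converse to \eqref{signs}, $Gy$ supports $y$ for $y\notin N$. So $y'G'My\ge0$ for all $y$ and all $M\in\K$. Choose $O$ orthogonal with its last $d-m$ columns in $N$. Then $GO=(G_1,0)$, with $G_1$ of rank $m$. Choose an invertible $R$ whose first $m$ rows form $G_1'$. If $(M^{(1)},U)$ denotes the first $m$ rows of $RMO$, the inequality becomes
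$$
w_1'(M^{(1)}w_1+Uw_2)\ge0\qquad\text{for all }w_1\in\R^m,\ w_2\in\R^{d-m}.
$$
Hence $U=0$ and $M^{(1)}\in\overline{\mathcal P}_m$.

\emph{Case 2: some $\phi_y$ is not affine.} Then $m=2$. Replace $y_0$ by its normalized projection on $N^\perp$, which multiplies all the $\phi_y$ by one positive constant. Complete it to an orthonormal basis $y_0,y_1$ of $N^\perp$. We have $\phi_{y_1}(a)=h(x_1'a)$, where $h$ is nondecreasing and not affine, and $x_1$ is not parallel to $x_0$. Put $\xi(s)=x_1-sx_0$ for real $s$, and $\xi(\pm\infty)=\mp x_0$.

Let $z\in N$. By the converse to \eqref{signs}, $x_0$ supports $y_0+z$. Next, let $\tau$ avoid the countably many values that $h$ takes on nondegenerate intervals, and put $s_\tau=\sup\{s:h(s)<\tau\}\in[-\infty,\infty]$. On $\mathcal H$, the function $h(x_1'a)-\tau$ has a.e.\ the sign of $\xi(s_\tau)'a$. So $\xi(s_\tau)$ supports $y_1-\tau y_0+z$.

Fix $s\in\R$, and let $s_-\le s\le s_+$ be the endpoints of the interval $\{h=h(s)\}$. Letting $\tau$ increase or decrease to $h(s)$, we find that both $\xi(s_-)$ and $\xi(s_+)$ support $y_1-h(s)y_0+z$. At least one endpoint is finite, since $h$ is not constant. Thus $\xi(s)$ is a nonnegative combination of $\xi(s_-)$ and $\xi(s_+)$. We have shown that, for all $M\in\K$, $z\in N$ and $s\in\R$,
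$$
x_0'M(y_0+z)\ge0,\qquad (x_1-sx_0)'M(y_1-h(s)y_0+z)\ge0 .
$$
As $N$ is a linear space, $x_0'Mz=x_1'Mz=0$. Take $x_0',x_1'$ as the first rows of $R$, and $y_0,y_1$ as the first columns of $O$. This gives the result with $\mathcal B=\mathcal E_h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Consider two conditions on a full set $\K$.
\begin{enumerate}
\item[(H1)] The relative interior of the convex hull of $\K$ contains no singular matrix.
\item[(H2)] No segment joining two points of $\K$ contains a singular matrix, and $\K$ contains the range of a continuous scheme $B_0$ defined on $\mathcal S_d$.
\end{enumerate}
We first show that each implies the hypothesis of Lemma \ref{split}. Let $\|y\|=1$. Under (H1), $0$ is not in the relative interior of the convex hull of $\K y$, and separation gives a supporting vector.

Under (H2), the determinant has the same sign $\sigma$ on all the segments. For $0<\varepsilon<1$ and a unit vector $x$, put $S_x=I_d-(1-\varepsilon)xx'$ and write $B_0(S_x^2)=S_xO_x$. The matrix $O_x$ is orthogonal, has determinant $\sigma$, and is continuous and even in $x$. Apply the Borsuk--Ulam theorem to the projection of $O_x'x$ on $y^\perp$. After a change of sign, it gives an $x$ with $O_x'x=y$. Let $\varepsilon\to0$ along a subsequence. We obtain a unit vector $x$ and an orthogonal $O$, with $O'x=y$ and $\det O=\sigma$, such that $(I_d-xx')O$ lies in the closure of $\K$. For $M\in\K$ and $t\downarrow0$,
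$$
0\le\sigma\det\{(I_d-xx')O+tM\}=\det(I_d-xx'+tMO')=t\,x'My+o(t).
$$
So $x$ supports $y$.

Now apply Lemma \ref{split}. If $m<d$, the blocks $M^{(2)}$ form a full set by (F2). This set inherits (H1), because $M\mapsto M^{(2)}$ is linear and the determinant factorizes. It inherits the condition on segments in (H2) for the same reason. It also contains the range of the continuous scheme that sends $\Gamma\in\mathcal S_{d-m}$ to the lower right block of $RB_0(R^{-1}\diag(I_m,\Gamma)R^{-1\prime})O$. By induction on $d$, each of (H1) and (H2) implies $\K\subset P\overline{\mathcal M}Q$.

With $\K=B(\mathcal D)$, this proves that (i) implies (ii), and it proves the statement on two regimes. If (ii) fails, then (i) fails, so $0$ lies in the convex hull of $\K y\subset\R^d$ for some $y\ne0$. At most $d+1$ points are needed, and their weights give the durations of the regimes.

To prove that (ii) implies (i), it suffices by (F2) to treat a full set $\K$ inside one closed block cone. Suppose that $M_0$ is singular and lies in the relative interior of its convex hull.

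If the cone is $\overline{\mathcal P}_m$, take $a\ne0$ with $M_0a=0$. The nonnegative linear function $M\mapsto a'Ma$ vanishes at a relative interior point, hence on the closure of $\K$. But by (F1) and (F3), this closure contains $aa'/\|a\|$, a contradiction.

If the cone is $\overline{\mathcal E}_h$, the determinant is nonnegative on it, as one sees by adding a small multiple of an element of $\mathcal E_h$. So the quadratic form $\det$ has a local minimum at $M_0$ on the affine hull of $\K$, and is therefore positive semi-definite on this linear space. By (F1), the space has dimension at least three. It thus contains a nonzero symmetric matrix with zero trace, whose determinant is negative. This is again a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{invar}]
Let $d\ge2$, and let $\K$ be a full set that satisfies (H1) and is invariant under left multiplication by positive diagonal matrices. The cone $\mathcal C$ has the same invariance. In \eqref{select} we may therefore take $f$ constant on each open orthant. This has two consequences in the proof of Lemma \ref{split}.

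First, each $\phi_y$ takes finitely many values outside a null set. So $m=1$ in Case 1, and $m\le2$ in both cases. Second, a linear form satisfying \eqref{signs} has constant sign on each orthant, so it is a multiple of a coordinate. This applies to $x_0$ and, in Case 2, to $\xi(s_\tau)$ for any admissible $\tau$ with $s_\tau$ finite. The first $m$ rows of $R$ thus span a coordinate subspace. Hence the zero block is preserved when $R$ is replaced by a suitable permutation matrix. The lower right blocks then form a full, invariant set satisfying (H1). Induction gives the block structure.

For $d=2$, the square root of a correlation matrix has diagonal entries $\cos\omega$ and off-diagonal entries $\sin\omega$, with $|\omega|<\pi/4$. Correlation roots therefore satisfy $M_{11}>|M_{12}|$ and $M_{22}>|M_{21}|$. These inequalities are preserved by averaging and imply invertibility. So for $d\le2$ the correlation root is averageable, scale invariant and order invariant. Using it in each block of \eqref{glue} proves the converse in the first statement.

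Finally, let $d\ge3$ and suppose that $B$ has all three properties. By the first statement, some set of $m\le2$ rows of $B(\Sigma)$ spans a space that does not depend on $\Sigma$. By {\bf A3}, every set of $m$ rows does so. If $m=2$, the line spanned by row $j$ is the intersection of the planes spanned by rows $j,k$ and by rows $j,l$, for distinct $j,k,l$. So in both cases each row spans a fixed line. The correlations in $\Sigma$ are the cosines of the angles between rows, and hence have fixed absolute values. This contradicts the density of $\mathcal D$.
\end{proof}

Statements (b) and (c) of Proposition \ref{linear} provide no separating hyperplanes, and they need a different argument. Say that a linear space $V\subset\R^{n\times d}$ has the \emph{rank one property} if, for all subspaces $E\subset\R^n$ and $F\subset\R^d$ with $\dim E+\dim F>d$, it contains a nonzero $ab'$ with $a\in E$ and $b\in F$. The property is preserved by multiplication by invertible matrices and, when $n=d$, by transposition. Let $V_E$ be the space of matrices in $V$ whose columns lie in $E$.

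\begin{lemma}\label{count}
If $V\subset\R^{n\times d}$ has the rank one property, then $\dim V\ge\nu(n)$. In case of equality, the rows of the matrices in $V$ span a space of dimension $n$ and, if $n\ge2$, there is a plane $E$ with $\dim V_E\le3$.
\end{lemma}

\begin{proof}
For $E\ne\{0\}$, let $\rho(E)$ be the span of the vectors $b$ such that $ab'\in V$ for some nonzero $a\in E$. Then $\dim\rho(E)\ge\dim E$, since otherwise a complement $F$ of $\rho(E)$ would violate the property. Choose nonzero matrices $a_jb_j'\in V_E$ such that the $b_j$ form a basis of $\rho(E)$, and choose $x$ with $x'a_j\ne0$ for all $j$. The map $M\mapsto M'x$ on $V_E$ has kernel $V_{E\cap x^\perp}$, and its range contains $\rho(E)$. So
$$
\dim V_E\ge\dim\rho(E)+\dim V_{E\cap x^\perp}.
$$
Iterating from $E_n=\R^n$ gives subspaces $E_j$ of dimension $j$ with $\dim V\ge\sum_j\dim\rho(E_j)\ge\nu(n)$. Equality forces $\dim\rho(\R^n)=n$ and $\dim V_{E_2}\le3$. The span of the rank one matrices in $V$ also has the property, so in case of equality it is all of $V$. The rows then span $\rho(\R^n)$.
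\end{proof}

\begin{lemma}\label{rigid}
If $V\subset\R^{d\times d}$ has the rank one property and $\dim V\le\nu(d)$, then $V=P\mathcal T_{\mathbf m}Q$ for some $\mathbf m$, invertible $P$ and orthogonal $Q$.
\end{lemma}

\begin{proof}
By Lemma \ref{count}, $\dim V=\nu(d)$. We use induction on $d$, the case $d=1$ being clear.

\emph{Step 1: the first block column.} The condition $ab'\in V$ is a linear system in $b$ whose coefficients are linear in $a$. It has a nonzero solution for every $a$, so all its minors of order $d$ vanish identically. It therefore has a nonzero polynomial solution $b=g(a)$. We may take the components of $g$ homogeneous of a common degree $k$ and without common factor.

We claim that $k\le1$. The common zeros of the components have codimension at least two in complex projective space. So the real planes $E$ whose complexification contains no nontrivial common zero are dense. The planes with $\dim V_E\le3$ form an open set, which is nonempty by Lemma \ref{count}. Choose a plane with both properties, and coordinates $s,t$ on it. Some two real linear combinations $p_1,p_2$ of the components of $g$ restrict to coprime binary forms of degree $k$. If $k\ge2$, the forms $sp_1,tp_1,sp_2,tp_2$ are linearly independent, since a relation would make $p_1$ divide a nonzero linear form. But all four are linear functions of $ag(a)'\in V_E$. This contradicts $\dim V_E\le3$.

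If $k=0$, put $m=1$. If $k=1$, the linear map $g$ has rank $m\ge2$, because its components have no common factor. Split $a=(a_1,a_2)$ with $a_1\in\R^m$, and put $n=d-m$. Multiply $V$ by an invertible matrix on the left and an orthogonal matrix on the right, so that $g$ becomes a multiple of the first basis vector if $m=1$, and $g(a)=(a_1,0)$ if $m\ge2$. In both cases the matrices $ag(a)'$ span
$$
U=\left\{\begin{pmatrix}S&0\\C&0\end{pmatrix}:\ S=S'\in\R^{m\times m},\ C\in\R^{n\times m}\right\}\subset V,
$$
and $\dim U=\nu(d)-\nu(n)$. If $n=0$, we are done.

\emph{Step 2: the remaining columns.} Let $W\subset\R^{d\times n}$ be the projection of $V$ on the last $n$ columns. The kernel of this projection contains $U$, so $\dim W\le\nu(n)$. For $Z\in\R^{n\times m}$, put
$$
W_Z=\{N\in\R^{d\times n}:(NZ,\,N)\in V\}\subset W .
$$
The space of transposes $W_Z'$ has the rank one property. To see this for given $E\subset\R^n$ and $F\subset\R^d$, apply the property of $V$ to $F$ and $\{(Z'c,c):c\in E\}$. By Lemma \ref{count}, $\dim W_Z\ge\nu(n)$. Hence $W_Z=W$ for every $Z$, and the kernel of the projection is exactly $U$. Taking $Z=0$, and then subtracting, we obtain
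$$
V=U\oplus\{(0,N):N\in W\},\qquad (NZ,0)\in U\quad\text{for all }N\in W\text{ and all }Z.
$$

Let $N_1$ denote the first $m$ rows of $N\in W$. If $m\ge2$, the symmetry of $N_1Z$ for all $Z$ forces $N_1=0$. If $m=1$, Lemma \ref{count} applied to $W'$ shows that the columns of the matrices in $W$ span a hyperplane. A further left multiplication, which leaves $U$ unchanged, then gives $N_1=0$.

The last $n$ rows of the matrices in $W$ form a space of $n\times n$ matrices of dimension $\nu(n)$. It has the rank one property, as follows from that of $W'$ applied to $E$ and $\R^m\times F$. By induction it equals $P_2\mathcal T_{\mathbf m_2}Q_2$. Multiplication by $\diag(I_m,P_2)$ on the left and $\diag(I_m,Q_2)$ on the right preserves $U$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{linear}]
\emph{(b) or (c) implies (d).} We first find a continuous map $G:\mathcal S_d\to V$ and a constant $c>0$ with
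\begin{equation}\label{sandwich}
c\,\Sigma\preceq G(\Sigma)G(\Sigma)'\preceq c^{-1}\Sigma .
\end{equation}
Under (c), take the scheme itself. Under (b), let $C$ bound the index and put $\kappa=\sqrt{1+\delta}$. The open sets $\{\Sigma:\kappa^{-1}\Gamma\prec\Sigma\prec\kappa\Gamma\}$, $\Gamma\in\mathcal D$, cover $\mathcal S_d$. Take a locally finite continuous partition of unity $(\lambda_\Gamma)$ subordinate to them, and set $G(\Sigma)=\sum_\Gamma\lambda_\Gamma(\Sigma)B(\Gamma)$. Then $G(\Sigma)$ is the matrix $\bar B$ of a $\delta$-path for which $\kappa^{-1}\Sigma\preceq\bar\Sigma\preceq\kappa\Sigma$. So \eqref{sandwich} holds with $c=1/(C\kappa)$.

Let $\dim E+\dim F>d$ and $\varepsilon>0$. On the unit sphere of $E$, the projection of $G(aa'+\varepsilon I_d)'a$ on $F^\perp$ is continuous and odd in $a$. By the Borsuk--Ulam theorem, it vanishes at some $a_\varepsilon$. Along a subsequence $\varepsilon\to0$, we have $a_\varepsilon\to a\in E$ and $G(a_\varepsilon a_\varepsilon'+\varepsilon I_d)\to M\in V$. The limits satisfy $M'a\in F$ and $c\,aa'\preceq MM'\preceq c^{-1}aa'$. Hence $M=ab'$ with $0\ne b=M'a\in F$. So $V$ has the rank one property, and Lemma \ref{rigid} gives (d).

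\emph{(a) implies (d).} By Proposition \ref{main} and \eqref{equiv}, we may suppose that the range $\K$ of the scheme lies in $V\cap\overline{\mathcal M}$. Let $\mathbf m$ list the block sizes. Take $a=(0,\dots,0,a_j,\dots,a_k)$ with $a_j\ne0$. Choose $L$, block lower triangular with identity diagonal blocks, that sends $(0,\dots,a_j,\dots,0)$ to $a$. The set $L^{-1}\K\subset\overline{\mathcal M}$ is full.

An invertible block lower triangular $M$ is block diagonal whenever $MM'$ is. Apply (F1) to $L^{-1}\K$ and $\diag(0,\dots,a_ja_j',\dots,0)+\varepsilon I_d$, let $\varepsilon\to0$, and multiply by $L$. It follows that $V$ contains $ab'$, where $b=(0,\dots,b_j,\dots,0)\ne0$ and $a_jb_j'$ lies in the $j$th closed block cone.

If this cone is $\overline{\mathcal P}_{m_j}$, then by (F3) these matrices span the $j$th block column of $\mathcal T_{\mathbf m}$. If it is $\overline{\mathcal E}_h$, take $a_j=(1,z)'$ with $z$ a continuity point of $h$, so that $b_j$ is proportional to $(1,h(z))'$. The functions $1,z,h,zh$ are linearly independent on these points. Indeed, a relation would make $h$ a ratio of affine functions, and local boundedness would then make it affine. So the matrices span the $j$th block column with an unrestricted diagonal block. In all cases $V\supset\mathcal T_{\mathbf m}$, and the dimensions give equality.

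\emph{(d) implies (a), (b), (c) and \eqref{bound}.} It suffices to treat $C_{\mathbf m}$. It is smooth, and it is averageable by Lemma \ref{cones}. The bound follows from a standard relative perturbation argument (compare Mathias (1997)). On a $\delta$-path, fix $v$ and put
$$
\Delta=\Sigma(v)-\bar\Sigma,\qquad B_t=C_{\mathbf m}(\bar\Sigma+t\Delta),\qquad Y_t=B_t^{-1}\dot B_t,\qquad0\le t\le1 .
$$
We have $\pm\Delta\preceq\delta(\bar\Sigma+t\Delta)$ at $t=0$ and $t=1$, hence for all $t$. So $Y_t+Y_t'=B_t^{-1}\Delta B_t^{-1\prime}$ has Frobenius norm at most $\delta\sqrt d$.

The matrix $Y_t$ is block lower triangular. Its diagonal blocks have the form $S^{-1}\dot S$, with $S$ symmetric positive definite and $\dot S$ symmetric. In an orthonormal eigenbasis of $S$, with eigenvalues $\mu_j$, such a block has entries $\dot S_{jl}/\mu_j$. The corresponding entries of $Y_t+Y_t'$ are $\dot S_{jl}(1/\mu_j+1/\mu_l)$. Therefore $\|Y_t\|_F\le\|Y_t+Y_t'\|_F\le\delta\sqrt d$.

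By Gronwall's inequality, $Z(v)=C_{\mathbf m}(\bar\Sigma)^{-1}C_{\mathbf m}(\Sigma(v))$ satisfies $\|Z(v)-I_d\|_2\le\eta:=e^{\delta\sqrt d}-1$. The average of $ZZ'$ over the window is $I_d$. With $\bar Z$ the average of $Z$,
$$
I_d-\bar Z\bar Z'\preceq\frac1q\int_{r-q/2}^{r+q/2}(Z(v)-I_d)(Z(v)-I_d)'\,dv\preceq\eta^2I_d .
$$
Hence $i_{r,q}=\|\bar Z^{-1}\|_2^2\le(1-\eta^2)^{-1}$ when $\eta<1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nested}]
If the spaces are nested with the stated dimensions, a basis adapted to them shows that $V=P\mathcal T_{(1,\dots,1)}$.

Conversely, suppose that (c) holds. By the previous proof, $V$ has the rank one property. Label the shocks so that $\dim V_1\ge\dots\ge\dim V_d$, and put $V_J=\bigcap_{l\in J}V_l$ for a set $J$ of shocks. Fix $j$. A generic subspace $E$ of dimension $j$ meets trivially every $V_J$ of dimension at most $d-j$. In a generic subspace $F$ of dimension $d+1-j$, every nonzero vector has at least $j$ nonzero coordinates.

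Take $0\ne ab'\in V$ with $a\in E$ and $b\in F$. Then $a\in V_l$ whenever $b_l\ne0$. So there is a set $J$ of $j$ shocks with $\dim V_J\ge d+1-j$, and in particular $\dim V_j\ge d+1-j$. Since $\sum_j\dim V_j\le\nu(d)$, equality holds for every $j$. This forces $J=\{1,\dots,j\}$ and $V_J=V_j$, so the spaces are nested.
\end{proof}

\section*{References}
\begin{description}
\item[]{\sc Acz\'el, J.} (1966) \textit{Lectures on Functional Equations and Their Applications}. Academic Press, New York.
\item[]{\sc Bacchiocchi, E., and Kitagawa, T.} (2021) A note on global identification in structural vector autoregressions. arXiv:2102.04048.
\item[]{\sc Blanchard, O.J., and Quah, D.} (1989) The dynamic effects of aggregate demand and supply disturbances. \textit{American Economic Review} 79, 655--673.
\item[]{\sc de Seguins Pazzis, C.} (2024) Spaces of triangularizable matrices. arXiv:2410.07942.
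\item[]{\sc Fitzpatrick, S.} (1988) Representing monotone operators by convex functions. \textit{Proceedings of the Centre for Mathematical Analysis, Australian National University} 20, 59--65.
\item[]{\sc Francis, N., Hansen, P.R., and Tong, C.} (2026) Principled identification of structural dynamic models. arXiv:2512.17005.
\item[]{\sc Fry, R., and Pagan, A.} (2011) Sign restrictions in structural vector autoregressions: a critical review. \textit{Journal of Economic Literature} 49, 938--960.
\item[]{\sc Hamilton, J.D., Waggoner, D.F., and Zha, T.} (2007) Normalization in econometrics. \textit{Econometric Reviews} 26, 221--252.
\item[]{\sc Kessy, A., Lewin, A., and Strimmer, K.} (2018) Optimal whitening and decorrelation. \textit{The American Statistician} 72, 309--314.
\item[]{\sc Mathias, R.} (1997) A bound for the matrix square root with application to eigenvector perturbation. \textit{SIAM Journal on Matrix Analysis and Applications} 18, 861--867.
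\item[]{\sc Matou\v{s}ek, J.} (2003) \textit{Using the Borsuk--Ulam Theorem}. Springer, Berlin.
\item[]{\sc Mess, G.} (2007) Lorentz spacetimes of constant curvature. \textit{Geometriae Dedicata} 126, 3--45.
\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2020) Orthogonal impulse response analysis in presence of time-varying covariance. arXiv:2003.11188.
\item[]{\sc Rockafellar, R.T.} (1970) \textit{Convex Analysis}. Princeton University Press.
\item[]{\sc Rubio-Ram\'{\i}rez, J.F., Waggoner, D.F., and Zha, T.} (2010) Structural vector autoregressions: theory of identification and algorithms for inference. \textit{Review of Economic Studies} 77, 665--696.
\item[]{\sc Waggoner, D.F., and Zha, T.} (2003) Likelihood preserving normalization in multiple equation models. \textit{Journal of Econometrics} 114, 329--347.
\end{description}

\end{document}
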